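# Online False Discovery Rate Control With Nonvanishing Power Under Arbitrary Dependence Within Independent Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

LORD and SAFFRON control the false discovery rate (FDR) when p-values are positively dependent and the dependence is local in time. Methods such as reshaped LOND allow arbitrary dependence, but their power fades as testing continues. We study hypotheses that arrive in fixed proportions from $K\ge2$ known, mutually independent populations. Within each population, the dependence may have any sign and infinite range. We give an online procedure that controls the FDR at level $\alpha$ at every fixed stage.

We measure power for equal-sized populations, in two-group models whose alternative distribution is concave and has infinite slope at zero. In these models the procedure approaches the limiting power of the offline Benjamini–Hochberg method run at a reduced level. That level is positive already for $K=2$, and it tends to $\alpha$ as $K$ grows.

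For two populations we also find the optimum. Among all online procedures, randomized or not, the largest level that can be matched in every such model is $(1+o(1))\,\alpha/\{2\log\log(1/\alpha)\}$ as $\alpha\to0$. Assuming positive regression dependence within the populations does not change this formula.

## 1 INTRODUCTION

When all hypotheses are available at once, the method of Benjamini and Hochberg (1995; hereafter, BH) can detect a fixed fraction of the true signals, however many tests are run. Online testing aims for the same performance when hypotheses arrive one at a time and each decision is final. Alpha investing (Foster and Stine, 2008), LORD (Javanmard and Montanari, 2018; Ramdas et al., 2017) and SAFFRON (Ramdas et al., 2018) pursue this aim by letting each discovery pay for later tests.

These methods need restrictions on dependence. Zrnic et al. (2021) control a modified FDR by fixing each threshold before seeing any p-value on which the test may depend. Fisher (2021) shows that such planned thresholds also control the FDR itself when the dependence is positive. Both results rely on old p-values eventually becoming uninformative about new ones.

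Without such a restriction, the available guarantees are mainly for relatives of LOND (Javanmard and Montanari, 2015; Zrnic et al., 2021; Xu and Ramdas, 2024; Xu et al., 2026). These divide the error budget according to a summable sequence of weights.

One of Fisher's motivating examples is a study of several subpopulations, in which tests from different subpopulations are independent. This dependence is local in time if each subpopulation is studied and then set aside. We consider instead a fixed set of populations that are *revisited indefinitely*. Examples include:

- several trial centers, each reusing its own control group;
- several cohorts, each queried by a long series of studies;
- one database of independent subjects, split into disjoint folds, with each hypothesis assigned to one fold.

To our knowledge, no finite-sample FDR procedure with nonvanishing power was known for this setting, even under positive dependence.

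The main contribution of this paper is such a procedure. It needs neither positivity nor locality in time, and two populations are enough. Its limiting power in regular two-group models approaches that of BH at a level $\phi>0$ that depends only on $\alpha$ and $K$. With $K$ equal-sized populations, any $\phi<\alpha-1/K$ is allowed. The FDR guarantee also survives stopping after a prespecified number of rejections.

We then determine how much power two populations must give up. As $\alpha\to0$, the best level that can be matched in all regular two-group models is asymptotic to $\alpha/\{2\log\log(1/\alpha)\}$. A randomized procedure attains this level. No online procedure can improve on it, even one that is only required to be valid under positive dependence.

Several ingredients have precedents. Independent blocks with dependence inside each block have been used offline by Guo and Sarkar (2020), Ignatiadis and Huber (2021) and Nguyen and Fithian (2025). Like those authors, we handle each block through quantities computed from the others. Finner and Roters (2001) noted that extra true rejections dilute the false discovery proportion. Our geometric weighting of order statistics resembles the smooth sensitivity of Nissim et al. (2007). The new difficulty online is that a dependent population can influence *when the discoveries end*.

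Section 2 sets out notation and reviews existing results. Section 3 presents the procedure and its guarantees, Section 4 treats optimality, and Section 5 gives parameter choices. Complete proofs follow in the supplementary materials.

## 2 NOTATION & PRELIMINARIES

At stage $t=1,2,\dots$, the analyst sees a p-value $P_t$ and decides whether to reject $H_t$. The decision may use $P_1,\dots,P_t$ and independent randomization. Throughout, we consider only procedures that never reject a p-value equal to 1. Write $\mathcal H_0$ for the set of null indices and $\mathcal R_t$ for the indices rejected by stage $t$, and define

$$\mathrm{FDP}(t)=\frac{|\mathcal H_0\cap\mathcal R_t|}{1\vee|\mathcal R_t|},\qquad \mathrm{FDR}(t)=\mathbb E[\mathrm{FDP}(t)].$$

Each hypothesis belongs to one of $K\ge2$ known populations. Hypotheses arrive in *rounds*. Each round contains $d_k$ hypotheses from population $k$, in a fixed order, and we set $d=\sum_kd_k$. The design is *balanced* if every $d_k=1$.

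A p-value vector satisfies positive regression dependence on a subset (PRDS; Benjamini and Yekutieli, 2001) if, for every null $i$, the probability of any increasing set given $P_i=u$ is nondecreasing in $u$. A sequence is PRDS if all of its initial segments are.

### 2.1 Measuring Power

In a *two-group model*, the hypotheses and their p-values are independent, and each hypothesis is non-null with probability $\pi\in(0,1)$. Null p-values are uniform, and non-null p-values have distribution function $G$. The marginal distribution function is therefore

$$F(u)=(1-\pi)u+\pi G(u).$$

We call the model *regular* if $G$ is concave on $[0,1]$ and $G(u)/u\to\infty$ as $u\downarrow0$. One-sided Gaussian tests are the standard example, and an atom at zero is allowed. The *power* of a procedure is

$$\liminf_{t\to\infty}\frac{\mathbb E|\mathcal R_t\setminus\mathcal H_0|}{\pi t}.$$

In a regular model, $F(u)/u$ decreases strictly from $\infty$ to 1. Hence, for each $\phi\in(0,1)$, there is a unique $\tau_\phi\in(0,1)$ with $F(\tau_\phi)=\tau_\phi/\phi$. This is the limiting threshold of BH at level $\phi$ (Genovese and Wasserman, 2002). Our benchmark is the corresponding power, $G(\tau_\phi)$.

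### 2.2 Existing FDR Bounds Under Dependence

LORD keeps the estimate $\sum_{i\le t}\alpha_i/(1\vee|\mathcal R_t|)$ below $\alpha$, where $\alpha_i$ is the threshold used for $H_i$. Fisher (2021, Theorem 3) shows that this constraint gives $\mathrm{FDR}(t)\le\alpha$ under three assumptions:

1. Each null p-value is conditionally superuniform given the information that determines its threshold.
2. PRDS holds conditionally on that information.
3. Lowering a p-value cannot lower the number of rejections.

In Fisher's implementations, $\alpha_t$ is computed from an initial segment of the stream that is independent of $P_t$. In our setting this segment must end within the first round, so the thresholds are summable.

Reshaped LOND is valid under arbitrary dependence, as is its donation refinement (Xu et al., 2026). Both satisfy $\alpha_t\le\alpha t\gamma_t$ for a summable sequence $\gamma_t$, so their average threshold tends to zero by Kronecker's lemma.

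By concavity of $G$, all of these methods have power zero in every regular model with $G(0)=0$.

## 3 FDR CONTROL ACROSS INDEPENDENT POPULATIONS

### 3.1 The Wind-Down Procedure

Suppose that every test uses a fixed threshold $\tau$. Whatever the dependence, the first $i$ rounds produce at most $d\tau i$ false discoveries on average. To keep the LORD estimate below $\phi$, we therefore need

$$x_i=d\tau i/\phi$$

discoveries by round $i$. It is tempting to continue testing until this target is missed. However, the FDP is frozen once discoveries stop, and a dependent stream may run dry just after a rare burst of false discoveries.

We avoid this by making each population responsible for a share of the target. When one population falls short, the others continue for a limited period and dilute its discoveries.

Fix an integer $n_0\ge1$, constants $\beta,\phi\in(0,1)$, a largest share $\kappa\in[1/K,1)$, a constant $\theta\ge1$, and an integer $m\ge0$ with $m\kappa<1$.

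1. **Burn-in.** Test the first $n_0$ rounds at threshold $\beta/(dn_0)$.

2. **Threshold.** For each $k$, compute a nomination $\tau^{(k)}\in[0,1)$ from the burn-in p-values of the populations *other than* $k$. Halt unless all nominations equal a common $\tau>0$.

3. **Pledges.** Each population pledges a share $w_k\in[0,\kappa]$, computed from $\tau$ and its own burn-in p-values. Halt unless $\sum_kw_k\ge1$.

4. **Defaults.** Number the remaining, *main* rounds $i=1,2,\dots$. Let $C_k(i)$ be the number of burn-in discoveries in population $k$, plus the number of its p-values that are at most $\tau$ in the first $i$ main rounds. Population $k$ *defaults* at the first $i$ for which $C_k(i-1)<w_kx_i$. Set $Y_k=C_k(i-1)/w_k$ for that $i$, or $Y_k=\infty$ if it never defaults.

5. **Testing.** With $Y_{(1)}\le\dots\le Y_{(K)}$ denoting the ordered values, define
$$Y=\min_{1\le j\le m+1}\theta^{\,m+1-j}\,Y_{(j)}.\tag{1}$$
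In main round $i$, test population $k$ at threshold $\tau$ if $x_i\le\min(Y_k,Y)$. Otherwise, reject none of its hypotheses.

Any fixed rules may be used in Steps 2 and 3. In particular, $\tau$ and the pledges may be prespecified.

Step 5 can be carried out online. A default at round $i$ means that $x_{i-1}\le Y_k<x_i$. So before round $i$ we know every $Y_k$ that lies below $x_i$, and these values determine whether $x_i\le Y$.

### 3.2 Main Result

We need one condition. Let $\mathcal F^{-k}$ be the information in all p-values, past and future, from populations other than $k$.

**Condition 1.** *(Superuniformity across populations) For every $k$, every null $t$ in population $k$, and every $u\in[0,1]$, we have $\mathbb P(P_t\le u\mid\mathcal F^{-k})\le u$.*

Condition 1 holds whenever the populations are independent and the null p-values are marginally valid. It places no restriction on the dependence within a population.

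**Theorem 1.** *(FDR under arbitrary dependence within populations) Under Condition 1, the wind-down procedure satisfies, for every $t\in\mathbb N$,*

$$\mathrm{FDR}(t)\le\beta+\frac{\kappa\,\theta^{-m}+\phi\,(1+\log\theta)}{1-m\kappa}.\tag{2}$$

*The same bound holds if testing is also stopped at the $r$-th rejection, for any prespecified $r$.*

The final sentence covers a stopping rule studied by Fisher (2021).

To see where (2) comes from, suppose that the stream eventually runs dry. The procedure then ends with at least $(1-m\kappa)Y$ discoveries. Let $Y^{-k}$ be the value that $Y$ would take if population $k$ never defaulted. This quantity depends only on the other populations, and Eq (1) leaves two possibilities.

- If $Y$ is within a factor $\theta$ of $Y^{-k}$, then population $k$ had little influence on the final count. Its remaining freedom costs a factor $1+\log\theta$.
- Otherwise, population $k$ defaulted first and the others continued $\theta^m$ times as far. Even if all of its discoveries are false, they contribute only the term $\kappa\theta^{-m}$.

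### 3.3 Power

The next result allows the p-values to be dependent. Let $F_k$ be the average marginal distribution function of the $d_k$ p-values that population $k$ contributes to a round.

**Theorem 2.** *(Nonvanishing thresholds) Suppose that each population is stationary and ergodic across rounds. Suppose also that, in each population with a positive pledge, the number of burn-in discoveries tends to infinity in probability as $n_0\to\infty$. In each case below, with probability tending to one as $n_0\to\infty$, the procedure rejects every main-round p-value that is at most $\tau$.*

1. *(Prespecified threshold) The threshold $\tau$ and the pledges are fixed, $\sum_kw_k\ge1$, and $d_kF_k(\tau)>w_kd\tau/\phi$ whenever $w_k>0$.*

2. *(Learned threshold) The design is balanced, $w_k=1/K$, and every $F_k$ equals the function $F$ of one regular two-group model. For some $\eta\in(0,1)$, the nomination $\tau^{(k)}$ is the largest $u$ in the grid $\{(1-\eta)^j:j\ge1\}$ such that at least a fraction $u/\phi$ of the other populations' burn-in p-values are at most $u$. It is zero if there is no such $u$. The point $\tau_\phi$ is not on the grid. In this case the selected $\tau$ is, with probability tending to one, at least $(1-\eta)\tau_\phi$.*

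The assumptions on ergodicity and on the burn-in hold in every regular two-group model. They also hold for one-sided Gaussian tests with independently placed signals of fixed size and stationary noise whose correlations decay at any polynomial rate (Supplement B). Thus the procedure keeps its power under long-range dependence of either sign.

## 4 THE BEST ATTAINABLE LEVEL

In this section the design is balanced. Call a procedure *valid* if $\mathrm{FDR}(t)\le\alpha$ for all $t$ whenever the populations are independent and the null p-values are superuniform.

Call $\phi\in(0,1)$ *attainable* if, for every regular two-group model and every $\eta>0$, some valid procedure has power at least $G(\tau_\phi)-\eta$. The procedure may be randomized, and may be tailored to the model. Let $\phi_K(\alpha)$ be the supremum of the attainable levels.

Define $\phi_K^+(\alpha)$ in the same way, but require validity only when each population is also PRDS. Clearly $\phi_K\le\phi_K^+$.

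**Theorem 3.** *(The price of dependence)*

1. *(Any number of populations) For every $K\ge2$ and $\alpha\in(0,1)$,*
$$\alpha\max\left\{\frac1{4+4\log(2/\alpha)},\ \ 1-\frac1{\alpha K},\ \ 1-2\sqrt{\frac{\log(1/\alpha)}K}-\frac2K\right\}\le\phi_K(\alpha)\le\phi_K^+(\alpha)\le\alpha.$$

2. *(Two populations) As $\alpha\to0$, both $\phi_2(\alpha)$ and $\phi_2^+(\alpha)$ equal*
$$(1+o(1))\,\frac{\alpha}{2\log\log(1/\alpha)}.$$

### 4.1 Hiding the Dilution

With two populations, Theorem 1 requires $\theta$ of order $1/\alpha$, and so loses a factor of order $\log(1/\alpha)$. We can do better by using a short wind-down, followed by one long block of tests at a random time. The surviving population cannot anticipate this block, so it is unlikely to fail inside it.

Fix $\tau,\phi\in(0,1)$ and integers $\ell\ge1$ and $L\ge2$. Set $q=\lceil\tau\ell/\phi\rceil$ and $\theta=\log(4L^2)$. Draw $J$ uniformly from $\{1,\dots,L\}$, independently of the data. The *hidden-block procedure* runs as follows.

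1. Run the burn-in. Halt unless each population makes at least $qL$ discoveries.

2. Start a clock at $L$, and advance it by one every $\ell$ main rounds. For each $j\ge0$, divide the clock interval $(2^jL,2^{j+1}L]$ into $L$ blocks of length $2^j$.

3. A population *passes* the block $(x,x']$ if at least $q(x'-x)$ of its p-values there are at most $\tau$. Let $Z_k$ be the left endpoint of the first block that population $k$ fails, and let $Z=\min(Z_1,Z_2)$.

4. Call the block $(x,x']$ *ordinary* if $x\le\theta Z$. The *hidden* block is the $J$-th block of length $2^j$, where $LZ\le2^j<2LZ$.

5. In each ordinary or hidden block with $x\le Z_k$, population $k$ rejects its p-values that are at most $\tau$, until it has rejected $q(x'-x)$ of them.

The hidden block lies within $(L^2Z,4L^2Z]$. It is therefore known before it begins, and it is not ordinary because $\theta<L^2$.

**Proposition 1.** *(FDR with a hidden block) Under Condition 1, for every $t$,*

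$$\mathrm{FDR}(t)\le\beta+\frac6L+2\phi\left(1+\frac1L\right)\{3+\log(2\theta)\}.$$

*In every regular two-group model, $\tau$, $\ell$ and $n_0$ can be chosen so that the power is arbitrarily close to $G(\tau_\phi)$, or higher.*

### 4.2 Why No Procedure Does Better

The proof of the converse has two parts.

First, a population can imitate true signals with nulls for a short time and then fall silent. It can spread this behavior over about $\log(1/\alpha)$ time scales. To remain valid, a procedure must respond to a typical failure by letting the survivor multiply the discovery count by about $\log(1/\alpha)$.

Second, the survivor can use the same imitation while it works alone. This costs about $\phi$ times the logarithm of the growth factor, which is $\phi\log\log(1/\alpha)$. A single distribution lets either population be the survivor, which gives the factor 2. Supplement D carries out both parts with PRDS distributions.

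## 5 CONVENIENT IMPLEMENTATIONS

The simplest choice is $m=0$ and $\theta=1$, which stops all testing at the first default. Eq (2) then reads

$$\mathrm{FDR}(t)\le\beta+\kappa+\phi.$$

So, apart from the burn-in, arbitrary dependence within populations costs no more than the largest share that one population may pledge.

With fewer populations, a longer wind-down is better. The table lists parameters for which Eq (2) gives $\mathrm{FDR}(t)\le0.05$, taking $\kappa=1/K$ and $\beta=0.001$.

| $K$ | $m$ | $\theta$ | Matched BH level $\phi$ |
|---|---|---|---|
| 2 | 1 | 150 | 0.0035 |
| 10 | 3 | 2.5 | 0.014 |
| 22 | 4 | 1.7 | 0.022 |
| 100 | 0 | 1 | 0.039 |

The FDP of a union of rejection sets is at most the sum of their FDPs. An analyst can therefore reserve part of $\alpha$ for reshaped LOND, or for fresh runs that begin at prespecified rounds.

## 6 CONCLUSION

Independence between a few known populations can replace both positivity and locality in time as the basis for online FDR control. In regular two-group models, two equal-sized populations already give nonvanishing power, and many give nearly the power of BH.

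Our FDR guarantees concern fixed stages and, for the wind-down procedure, stopping after a fixed number of rejections. They do not cover arbitrary stopping times. The power results are asymptotic, may require a long burn-in, and assume that the signal persists, since a default is permanent. It remains open to find the sharp behavior of $\phi_K(\alpha)$ for fixed $K\ge3$, and to adapt to the null proportion as SAFFRON does.

## SUPPLEMENTARY MATERIALS

In Supplements A and C we fix $t$ and replace every p-value after stage $t$ by 1. This preserves Condition 1 and all decisions up to stage $t$, and it prevents later rejections. It therefore suffices to bound the expected final FDP of the modified stream. We write $R$ for its final number of rejections.

The burn-in makes at most $\beta$ false discoveries on average, so it contributes at most $\beta$ to the FDR. Only the main rounds remain to be treated.

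### A Proof of Theorem 1

Suppose that the procedure does not halt in Step 2 or 3. Since $\kappa<1$, at least two pledges are positive. In the modified stream, every population with a positive pledge eventually defaults, so $Y<\infty$.

**The final count.** Let $i^*=\max\{i\ge0:x_i\le Y\}$. A population with $Y_k\ge Y$ is tested in all main rounds up to $i^*$, so it makes $C_k(i^*)$ discoveries.

If it defaults at round $i^*+1$, then $C_k(i^*)=w_kY_k\ge w_kY$. Otherwise $C_k(i^*)\ge w_kx_{i^*+1}\ge w_kY$. At most $m$ populations have $Y_k<Y$, because $Y\le Y_{(m+1)}$. Hence

$$R\ge(1-m\kappa)Y.\tag{3}$$

**The influence of one population.** Define $Y^{-k}$ by Eq (1), with $Y_k$ replaced by $\infty$ and with the other pledges and defaults computed from $\tau^{(k)}$. Set $Y^{-k}=0$ if $\tau^{(k)}=0$. This variable is defined whether or not the procedure halts, and it is $\mathcal F^{-k}$-measurable. If the procedure does not halt, then $Y\le Y^{-k}<\infty$.

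Let $y_1\le\dots\le y_{K-1}$ be the ordered values $Y_{k'}$ for $k'\ne k$. For $2\le j\le m+1$ we have $Y_{(j)}\ge y_{j-1}$, and so

$$\theta^{m+1-j}Y_{(j)}\ge\theta^{-1}\,\theta^{m+1-(j-1)}y_{j-1}\ge Y^{-k}/\theta.$$

If $Y_k\ge y_1$, the term $j=1$ of Eq (1) equals $\theta^my_1\ge Y^{-k}$.

Call population $k$ *pivotal* if $Y<Y^{-k}/\theta$. By the two bounds above, a pivotal population has $Y_k<y_1$ and $Y=\theta^mY_k$. In particular, at most one population is pivotal.

A pivotal population makes at most $w_kY_k\le\kappa\theta^{-m}Y$ discoveries. By (3), it contributes at most $\kappa\theta^{-m}/(1-m\kappa)$ to the FDP.

**The other populations.** For $x>0$, define

$$h_k(x)=\frac{\mathbf 1(x\le Y^{-k})}{\max(x,\,Y^{-k}/\theta)},$$

with $h_k=0$ if $Y^{-k}=\infty$. This function is nonincreasing and $\mathcal F^{-k}$-measurable, and $\int_0^\infty h_k\le1+\log\theta$.

If population $k$ is not pivotal and is tested in round $i$, then $\max(x_i,Y^{-k}/\theta)\le Y\le Y^{-k}$. By (3), it follows that $1/R\le h_k(x_i)/(1-m\kappa)$.

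Write $\delta_k=d\tau^{(k)}/\phi$. Let $V_{k,i}$ count the null p-values of population $k$ in main round $i$ that are at most $\tau^{(k)}$. The non-pivotal populations contribute at most

$$\frac1{1-m\kappa}\sum_k\sum_{i\ge1}V_{k,i}\,h_k(i\delta_k)$$

to the FDP, where terms with $\delta_k=0$ are read as zero. Condition 1 gives

$$\mathbb E[V_{k,i}\mid\mathcal F^{-k}]\le d_k\tau^{(k)}=\frac{d_k}d\,\phi\,\delta_k.$$

Since $h_k$ is nonincreasing, $\sum_i\delta_kh_k(i\delta_k)\le1+\log\theta$. Taking expectations and summing over $k$ proves (2).

**Stopping at the $r$-th rejection.** Put $r'=r/(1-m\kappa)$. Replace $Y$ and $Y^{-k}$ in the argument by $\min(Y,r')$ and $\min(Y^{-k},r')$. Three facts need checking.

- Inequality (3) still holds, because either $R=r$ or the stopping rule has no effect.
- Before any round $i$ in which tests occur, there are at least $(1-m\kappa)x_i$ rejections, and fewer than $r$. Hence $x_i\le\min(Y,r')$.
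- If $\min(Y,r')<\min(Y^{-k},r')/\theta$, then $\min(Y,r')=Y$ and population $k$ is pivotal in the original sense.

The rest of the proof is unchanged. ∎

### B Proof of Theorem 2

In case 1, fix a population with $w_k>0$ and set

$$\Delta_k=\sup_{i\ge1}\big[w_kx_i-\{C_k(i-1)-C_k(0)\}\big].$$

The ergodic theorem and the assumed strict inequality show that $\Delta_k<\infty$ almost surely. By stationarity, its distribution does not depend on $n_0$. The population never defaults if $C_k(0)\ge\Delta_k$, and this event has probability tending to one. If no population defaults, then $Y=\infty$, and the claim follows.

In case 2, let $\tau$ be the largest grid point below $\tau_\phi$, so that $\tau\ge(1-\eta)\tau_\phi$. Then $F(\tau)>\tau/\phi$, while $F(u)<u/\phi$ at each of the finitely many larger grid points. By the ergodic theorem, all nominations equal $\tau$ with probability tending to one. Case 1 now applies. ∎

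**The two examples.** In a regular two-group model, the burn-in count is binomial with mean $d_kn_0F\{\beta/(dn_0)\}$, which tends to infinity.

In the Gaussian example, let the signals have mean $\mu>0$, and let the noise have unit variance and lag-$j$ correlation $O(j^{-a})$ for some $a>0$. The noise is mixing, so the stream is ergodic.

Divide the burn-in into any fixed number of equal segments. Within a segment, keep the signals that fall on a grid of spacing $\lceil(\log n_0)^{2/a}\rceil$. Their noise correlations are $O\{(\log n_0)^{-2}\}$. Slepian's comparison with an equicorrelated vector shows that their largest noise term is at least $\sqrt{2\log n_0}-o_P(1)$.

The burn-in cutoff on the z-scale is $\sqrt{2\log n_0}+o(1)$. Since $\mu>0$, every segment contains a discovery with probability tending to one.

### C Proof of Proposition 1

In the modified stream, both $Z_k$ are finite. We bound the contribution of population 1, and write $z=Z_2$ and $z_0=z/(4L^2)$.

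Given population 2 and $J$, the expected number of null p-values of population 1 in a block $(x,x']$ that are at most $\tau$ is no more than

$$\tau\ell(x'-x)\le\phi q(x'-x).\tag{4}$$

**Early failure.** Suppose that $Z_1\le z_0$. The hidden block then ends by time $z$, so population 2 passes it and $R\ge qLZ_1$. Population 1 makes at most $2qZ_1$ main-round rejections, so it contributes at most $2/L$.

**Ordinary blocks when $Z_1>z_0$.** Suppose that population 1 is tested in the ordinary block $(x,x']$. Then $x\le Z_1$ and $x\le\theta z$.

Counting the burn-in, population 1 has already made at least $qx$ discoveries. Population 2 makes at least $q\min(\theta Z,z)=q\min(\theta Z_1,z)$ discoveries in total. Hence $R\ge q\,g(x)$, where

$$g(x)=\max\big[x,\ \min\{\theta\max(x,z_0),\,z\}\big].$$

The function $g$ depends only on population 2. Since $x'\le(1+1/L)x$, we have $g(y)\le(1+1/L)g(x)$ for $y\in(x,x']$. By (4), the expected contribution of these blocks is at most $\phi(1+1/L)\int_0^{2\theta z}dy/g(y)$.

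On the four intervals separated by $z_0$, $z/\theta$ and $z$, the function $g(y)$ equals $\theta z_0$, $\theta y$, $z$ and $y$, respectively. Therefore

$$\int_0^{2\theta z}\frac{dy}{g(y)}=\frac1\theta+\frac{\log(4L^2/\theta)}\theta+\Big(1-\frac1\theta\Big)+\log(2\theta)\le2+\log(2\theta).$$

**The hidden block.** If population 1 is tested in the hidden block, then $Z=z$. The block is therefore determined by $z$ and $J$.

If population 1 passes it, then $R\ge q(x'-x)$, and by (4) this case contributes at most $\phi$ in expectation. Otherwise the hidden block is the first block that population 1 fails. Given all the p-values, this happens for at most one value of $J$, so this case contributes at most $1/L$.

Adding these terms and doubling the total gives the FDR bound.

**Power.** Take $\tau<\tau_\phi$, so that $F(\tau)>\tau/\phi$. For some $\delta>0$ and all large $\ell$, we have $q/\ell\le F(\tau)-\delta$. By Hoeffding's inequality, the probability that any block is failed is at most

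$$2L\sum_{j\ge0}\exp(-2\delta^2\ell\,2^j),$$

which tends to zero as $\ell\to\infty$. For fixed $\ell$, the burn-in succeeds with probability tending to one as $n_0\to\infty$.

When the burn-in succeeds and no block is failed, the strong law gives $\liminf_t|\mathcal R_t|/t\ge q/\ell\ge\tau/\phi$.

Main-round decisions use the main-round p-values only through the indicators $\mathbf 1(P_t\le\tau)$. Given these indicators, each rejection is correct with probability $\pi G(\tau)/F(\tau)$. By Fatou's lemma, the power is at least $(1-o(1))\,\tau G(\tau)/\{\phi F(\tau)\}$. Finally, $\tau G(\tau)/\{\phi F(\tau)\}\to G(\tau_\phi)$ as $\tau\uparrow\tau_\phi$. ∎

### D Proof of Theorem 3

#### D.1 Attainable levels

Apply Theorem 2 with $w_k=\kappa=1/K$ and a prespecified $\tau<\tau_\phi$. By the strong law and Fatou's lemma, the power is at least $(1-o(1))G(\tau)$ as $n_0\to\infty$. Since $\beta$ may be arbitrarily small, Theorem 1 shows that $\phi$ is attainable whenever, for some $m<K$ and $\theta\ge1$,

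$$\theta^{-m}+K\phi(1+\log\theta)<\alpha(K-m).$$

The choices $(m,\theta)=(1,2/\alpha)$ and $(m,\theta)=(0,1)$ give the first two lower bounds in part 1.

For the third, put $\lambda=\log(1/\alpha)$, $m=\lceil\sqrt{K\lambda}\rceil$ and $\theta=e^{\lambda/m}$. If the claimed bound is positive, then $m+1<K$, and

$$\frac{\phi_K(\alpha)}\alpha\ge\frac{1-(m+1)/K}{1+\lambda/m}\ge1-\frac{m+1}K-\frac\lambda m\ge1-2\sqrt{\frac\lambda K}-\frac2K.$$

Proposition 1 with $L=\lceil\alpha^{-2}\rceil$ and $\beta=\alpha^2$ gives the lower bound in part 2, because $\log(2\theta)=\log\log(1/\alpha)+O(1)$.

#### D.2 A hard model

From now on, $\phi$ is attainable by procedures that need only be valid for PRDS populations. Fix $s\in(0,1/4)$ and $\zeta\in(0,s]$, and define

$$c=\frac s{1-(1-s)\phi},\qquad\sigma=\phi c,\qquad\text{so that}\quad c=s+(1-s)\sigma.$$

For $r\in[0,1]$, let $\nu_r$ be the distribution that is uniform on $(0,\sigma]$ with probability $r$, and uniform on $(\sigma,1)$ otherwise. Thus $\nu_\sigma$ is uniform, and $\nu_r$ is superuniform when $r\le\sigma$.

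Give each hypothesis an independent *type*. With probability $\zeta$ it is a non-null whose p-value is always zero. Otherwise it is a non-null *signal* with probability $s$, and a *null* with probability $1-s$. Given the types, p-values are drawn independently according to one of the following regimes.

| Regime | Null p-values | Signal p-values |
|---|---|---|
| live | $\nu_\sigma$ | $\nu_1$ |
| fake | $\nu_c$ | $\nu_c$ |
| dead($r$) | $\nu_r$ | equal to 1 |

After averaging over types, the live and fake regimes give the same distribution of p-values. A valid procedure has FDR at most $\alpha$ for each fixed assignment of types in the constructions below, and hence also on average over types.

The all-live stream is a regular two-group model with $s\le\pi\le2s$. It has $F(\sigma)>c=\sigma/\phi$, so $\tau_\phi>\sigma$ and $G(\tau_\phi)=1$. For any $\eta>0$, there is therefore a valid procedure with power at least $1-\eta$. For this procedure, on the all-live stream and for all large $t$,

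$$\mathbb E[\text{number of non-nulls missed by stage }t]\le4\eta st.\tag{5}$$

We first show that $\phi\le\alpha$. Given the all-live p-values, each nonzero one is null with probability at least $(1-s)\sigma/c=(1-s)\phi$.

Now apply (5), Markov's inequality and the law of large numbers. With probability at least $1-16\eta-o(1)$, there are at least $st/2$ rejections, of which at most $2\zeta t$ have p-value zero. Hence, for small $\eta$ and $\zeta$,

$$\alpha\ge(1-s)\,\phi\,(1-16\eta)(1-4\zeta/s).$$

Letting $\eta,\zeta\to0$ and then $s\to0$ gives $\phi\le\alpha$. This completes part 1.

#### D.3 A family of PRDS distributions

**Lemma 1.** *Fix the types. Suppose that the p-values of a population are independent given a latent state $v\in\{0,\dots,B\}$, which has probabilities $\mu_v$. Assume the following.*

1. *Each p-value is stochastically at least as large in state 0 as in any other state.*
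2. *Each null p-value has a distribution $\nu_{r_v}$ in state $v$, where the $r_v$ may depend on the hypothesis. The mean $\bar r=\sum_v\mu_vr_v$ satisfies $0<\bar r\le\sigma$, and $r_v\ge\bar r$ for all $v\ge1$.*

*Then the null p-values are superuniform and the population is PRDS.*

*Proof.* A null $P_i$ has distribution $\nu_{\bar r}$, which is superuniform.

Let $p_v(u)$ be the probability of state $v$ given $P_i=u$. It equals $\mu_vr_v/\bar r$ for $u\le\sigma$, and $\mu_v(1-r_v)/(1-\bar r)$ for $u>\sigma$. It is therefore nonincreasing in $u$ when $v\ge1$.

Let $Q_v$ be the distribution of the other p-values in state $v$. For an increasing set $I$, let $I_u$ be its section at $P_i=u$. For $u<u'$,

$$\sum_vp_v(u')Q_v(I_{u'})\ge\sum_vp_v(u')Q_v(I_u)\ge\sum_vp_v(u)Q_v(I_u).$$

The first inequality holds because $I_u\subseteq I_{u'}$. The second holds because $Q_0(I_u)\ge Q_v(I_u)$ for every $v$, and raising $u$ only moves weight to state 0. ∎

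#### D.4 The converse for two populations

Fix $s$, and take $\alpha$ sufficiently small in terms of $s$. Set

$$\zeta=\alpha^2,\qquad\eta=s/64,\qquad B=\lfloor\alpha^{-1/2}\rfloor,\qquad\Lambda=\sum_{a=1}^B\frac1a.$$

Then $B\phi\le\sqrt\alpha\le s$, and $\log\Lambda\sim\log\log(1/\alpha)$. We may assume that

$$\alpha/\phi\le2\log\Lambda,\tag{6}$$

since otherwise the desired bound already holds.

Fix a valid procedure that satisfies (5). Divide the first $Bn$ rounds into $B$ *units* of $n$ rounds each, with $n$ large. We evaluate the FDR at the end of unit $B$, and take all later hypotheses to be non-null with p-value 1. In each unit, each population follows one of the regimes above, possibly chosen by a latent state that is independent of the types.

**A basic inequality.** Call a rejection *counted* if its p-value is nonzero and its population is live or fake in that unit. Define

$$S(b)=\frac1s+\frac{\text{number of counted rejections in units }1,\dots,b}n.$$

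Let $M$ be the number of counted rejections made in a fake regime, and let $V$ be the number of these that are false. Let $N_0$ be the number of zero p-values.

Every true discovery is either counted or has p-value zero. Therefore

$$\mathrm{FDP}\ge\frac V{nS(B)}-\mathbf 1(N_0>n).$$

Given the states, the p-values and the procedure's randomization, $V$ has mean $(1-s)M$. Also, $\mathbb P(N_0>n)\le2B\zeta\le2\alpha^{3/2}$. So whenever the populations are independent and PRDS, with superuniform nulls,

$$(1-s)\,\mathbb E\left[\frac M{nS(B)}\right]\le\alpha+2\alpha^{3/2}.\tag{7}$$

**Reference scenarios.** In *scenario* $(k,a)$, population $k$ is live through unit $a$ and dead($s\sigma$) afterward, while the other population is always live. In this scenario, let $nX_a^k$ be the number of counted rejections of population $k$ in unit $a$, and let

$$D_a^k=\log\{S(B)/S(a)\}\ge0.$$

Thus $D_a^k$ measures how much the survivor dilutes the failed population. Let $A$ be an independent index with $\mathbb P(A=a)=1/(a\Lambda)$ for $a=1,\dots,B$.

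**Step 1: a typical unit contains many rejections.** Since the procedure is online, $X_a^k$ has the same distribution as on the all-live stream. Let $nU_a$ be the number of non-nulls missed in unit $a$ of that stream.

By (5), $\sum_{i\le a}\mathbb EU_i\le8\eta sa$ for every $a$. Summation by parts gives $\mathbb EU_A\le8\eta s$, so $\mathbb P(U_A>s/4)\le32\eta=s/2$.

For large $n$, a unit contains at least $3sn/4$ signals from population $k$ with probability at least $1-s/2$. Hence

$$\mathbb P(X_A^k<s/2)\le s.\tag{8}$$

**Step 2: the procedure must dilute.** Keep the other population live, and give population $k$ the following states.

- Each state $a\in\{1,\dots,B\}$ has probability $\varepsilon_1=s\phi/2$. The population is live before unit $a$, fake in unit $a$, and dead($s\sigma$) afterward.
- State 0 has the remaining probability. The population is dead(0) throughout.

For every null, $r_v\ge s\sigma$ when $v\ge1$, and

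$$\bar r\le\varepsilon_1(c+B\sigma)=s\sigma(1+B\phi)/2\le s\sigma.$$

So Lemma 1 applies.

In state $a$, the p-values have the same distribution as in scenario $(k,a)$. Inequality (7) therefore gives

$$(1-s)\,\varepsilon_1\sum_{a=1}^B\mathbb E\left[\frac{X_a^k\,e^{-D_a^k}}{S(a)}\right]\le2\alpha.$$

Now use $S(a)\le1/s+2a\le2a/s$, followed by (6), to obtain

$$\mathbb E\big[X_A^ke^{-D_A^k}\big]\le\frac{16\alpha}{s^2\phi\Lambda}\le\frac{32\log\Lambda}{s^2\Lambda}.$$

Together with (8) and Markov's inequality, this shows that, for small $\alpha$,

$$\mathbb P\{D_A^k\le(1-s)\log\Lambda\}\le s+\frac{64\log\Lambda}{s^3\Lambda^s}\le2s.$$

Hence $\mathbb ED_A^k\ge(1-s)(1-2s)\log\Lambda$ for $k=1,2$. In particular, there is a fixed unit $a$ with

$$\mathbb ED_a^1+\mathbb ED_a^2\ge2(1-s)(1-2s)\log\Lambda.\tag{9}$$

**Step 3: dilution has a cost.** Let both populations be live through this unit $a$. Give them independent states, which govern the later units as follows.

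- Each state $b\in\{a+1,\dots,B\}$ has probability $\varepsilon_2=(1-2s)\phi$. The population is live before unit $b$, fake in unit $b$, and dead($\sigma$) afterward.
- State 0 has the remaining probability. The population is dead($s\sigma$) after unit $a$.

For nulls in the first $a$ units, every $r_v$ equals $\sigma$. For later nulls, $r_v\ge\sigma$ when $v\ne0$, and

$$\bar r\le s\sigma+\varepsilon_2(c+B\sigma)=s\sigma+(1-2s)(1+B\phi)\sigma\le\sigma.$$

So Lemma 1 applies to both populations.

Consider the event that population $k$ is in state 0 and the other population is in state $b$. Its probability is at least $(1-\sqrt\alpha)\varepsilon_2$. On this event, the p-values through unit $b$ are distributed as in scenario $(k,a)$, and no later rejection is counted. Therefore

$$\frac M{nS(B)}=\frac{S(b)-S(b-1)}{S(b)}\ge\frac1{1+s}\log\frac{S(b)}{S(b-1)},$$

where we used $S(b)-S(b-1)\le1\le s\,S(b-1)$.

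These events are disjoint as $k$ and $b$ vary. For each $k$, the expected logarithms telescope to $\mathbb ED_a^k$. Substituting into (7) and applying (9) gives

$$\alpha+2\alpha^{3/2}\ge\frac{(1-\sqrt\alpha)(1-s)^2(1-2s)^2}{1+s}\cdot2\phi\log\Lambda.$$

This holds for every attainable $\phi$ that satisfies (6). Consequently,

$$\limsup_{\alpha\to0}\ \frac{2\log\log(1/\alpha)}\alpha\,\phi_2^+(\alpha)\le\frac{1+s}{(1-s)^2(1-2s)^2}.$$

Letting $s\to0$ completes the proof. ∎
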